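\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\disc}{\mathbb{D}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\Ub}{\mathcal{U}_\beta}
\newcommand{\lA}{\ell^\infty_A}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Universal approximation with fixed poles:\\
the critical pole density is one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bank of Generalized Orthonormal Basis Functions (GOBFs) followed by a
static neural network is a classical model for operators with fading
memory. Burghi, Schoukens and Sepulchre proved that it is a universal
approximator when the poles satisfy $1-|\xi_k|\ge ck^{-\alpha}$ with
$\alpha<1$. We replace this hypothesis by a sharp geometric one, stated
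in terms of a density $D$ of Korenblum type. For poles closed under
conjugation, the model is universal, and stays so after the removal of
any poles of density zero, if and only if $D>1/2$. More precisely, the
least density that must be removed to leave a non-universal model is
exactly $\max\{D-1/2,0\}$. We also give an explicit error bound, and we
characterize the pole regions in which universality is equivalent to
completeness of the GOBFs in $\mathcal H_2$.
\end{abstract}

\section{Introduction}

This paper asks which sequences of poles make a bank of GOBFs, read out
by a static Artificial Neural Network (ANN), a universal approximator of
operators with fading memory. Burghi, Schoukens and Sepulchre
\cite{BSS} use this structure to identify the ionic currents of a
neuron. Their Theorem~1 establishes universality when
\begin{equation}\label{eq:old}
k^{-\alpha}=O(1-|\xi_k|)\quad\text{for some }0<\alpha<1,
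\end{equation}
a condition that comes from the work of Ak\c{c}ay and Ninness on
approximation in $\ell_1$ \cite[Corollary~10]{AN}. Other universality
theorems for linear filters with a nonlinear readout \cite{BC,GO,WS}
choose convenient filters, and do not describe which prescribed poles
are admissible. For linear approximation in $\mathcal H_2$ the answer is
known: the GOBFs are complete exactly when $\sum_k(1-|\xi_k|)=\infty$
\cite{NG}.

By duality, the question concerns the zeros of power series with
bounded coefficients. For coefficients in $\ell_p$, $p>2$, Vinogradov
found zero sequences with $\sum_k(1-|\xi_k|)=\infty$ (see \cite{CMR}).
Cheng, Mashreghi and Ross \cite{CMR} characterized zero sequences for
$1<p<\infty$ through a sequence of extremal problems. Abakumov,
Chalendar and Poltoratski \cite{ACP} recently gave a dual criterion, and
an explicit one for a family of unions of regular polygons. These
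results do not give a geometric test for a general sequence.

A geometric theory does exist for Bergman spaces. It is due to Korenblum
\cite{K75} and Seip \cite{Seip}; see \cite[Chapter~4]{HKZ}. The idea of
our density is theirs. A series with bounded coefficients lies in every
weighted Bergman space $A^2_\alpha$, $\alpha>0$, so the fact that its
zeros have density at most $1/2$ belongs to that theory, and we do not
claim it as new. The difficulty is the converse. The Bergman theory
produces functions whose coefficients may be unbounded, and these do not
correspond to admissible inputs. In fact the literal converse is false:
some sequences of density zero are universal.

Our main contribution is the correct converse. From \emph{every} pole
sequence of density at most $1/2$, closed under conjugation, one can
remove a subsequence of density zero so that the rest is not universal.
No separation or regularity is assumed, multiplicities are arbitrary,
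and the endpoint $1/2$ is included. This gives an exact formula for the
density that must be removed to destroy universality. It also yields a
description of all regions of the disc in which the $\mathcal H_2$
condition decides universality. To our knowledge these results are new,
also as statements about power series. In the positive direction we
prove an explicit error bound. The sequences satisfying \eqref{eq:old}
all have infinite density.

Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:main}
states the results, and Section~\ref{sec:examples} illustrates their
scope and sharpness. The proofs are in the Appendix.

\section{Problem statement}\label{sec:problem}

Let $\Zp=\{0,1,\dots\}$, let $\disc$ be the open unit disc, and let
$\torus$ be the unit circle with normalized arc length $\sigma$. For an
arc $I$ we put $|I|=\sigma(I)$. The letters $C$ and $c$ denote positive
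absolute constants that may change from line to line.

\subsection{Operators with fading memory}

For $\beta>0$, let $\Ub$ be the set of real sequences $v$ on $\Zp$ with
$\sup_k|v_k|<\beta$. All operators $F$ are causal and time-invariant;
thus $(F\tilde v)_{k+1}=(Fv)_k$ when $\tilde v=(0,v_0,v_1,\dots)$.

\begin{defn}[\cite{BC,BSS}]
An operator $F$ has \emph{fading memory} on $\Ub$ if, for some sequence
$w_n\in(0,1]$ decreasing to zero, the modulus
\[
\omega_F(x)=\sup\Big\{|(Fv)_k-(F\tilde v)_k|:\ k\in\Zp,\
v,\tilde v\in\Ub,\
\max_{0\le n\le k}w_n|v_{k-n}-\tilde v_{k-n}|\le x\Big\}
\]
tends to zero as $x\to0$.
\end{defn}

Since $\Ub$ is convex, $\omega_F$ is subadditive. It is therefore finite
and continuous.

\subsection{The model structure}

Given poles $\Xi=(\xi_0,\xi_1,\dots)$ in $\disc$, the GOBFs are the
orthonormal transfer functions \cite{NG}
\[
G_i(z)=\frac{z\sqrt{1-|\xi_i|^2}}{z-\xi_i}
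\prod_{l<i}\frac{1-\bar\xi_lz}{z-\xi_l}.
\]
The filters start at rest, and $(G^{(m)}v)_k$ is the vector of real and
imaginary parts of $(G_0v)_k,\dots,(G_mv)_k$. Fix any depth $L\ge1$ and
put
\[
E_m(F)=\inf_\psi\ \sup_{v\in\Ub,\ k\in\Zp}
\big|(Fv)_k-\psi\big((G^{(m)}v)_k\big)\big|,
\]
where $\psi$ ranges over logistic ANNs with $L$ hidden layers. We use
only two properties of these networks: they are continuous, and they
approximate every continuous function uniformly on compact sets
\cite{HSW}.

\subsection{Pole selection problem}

\begin{defn}
The sequence $\Xi$ is \emph{universal} if $E_m(F)\to0$ for every
$\beta>0$ and every $F$ with fading memory on $\Ub$. Finite sequences
count as not universal.
\end{defn}

The problem is to \emph{recognize universality from the position of the
poles}. We call a finite or countable collection of points of $\disc$,
counted with multiplicity, a \emph{family}. A family is \emph{symmetric}
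if $a$ and $\bar a$ always have the same multiplicity, as is usual for
real systems.

\section{Universality of the model structure}\label{sec:main}

We first restate the problem in terms of power series. We then define
the density and give the main results.

\subsection{Poles as zeros of power series}

Let $\lA$ be the Banach space of functions $f(z)=\sum_{n\ge0}f_nz^n$ on
$\disc$ with $\|f\|=\sup_n|f_n|<\infty$. Convergence in this norm
implies locally uniform convergence. The space $H^\infty$ of bounded
analytic functions is contained in $\lA$. Vanishing on a family always
includes multiplicities. Put
\[
e_{m,n}=\sup\{|f_n|:\ f\text{ has real coefficients},\ \|f\|\le1,\
f\text{ vanishes on }(\xi_0,\dots,\xi_m)\}.
\]
The next lemma is a quantitative form of the principle of Boyd and Chua
\cite{BC} that the filters need only separate past inputs.

\begin{lem}\label{lem:dual}
For every $F$ with fading memory on $\Ub$ and all $m,N\in\Zp$,
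\begin{equation}\label{eq:dual}
E_m(F)\le\omega_F\big(\beta\max\{w_{N+1},e_{m,0},\dots,e_{m,N}\}\big).
\end{equation}
A symmetric family is universal if and only if no nonzero $f\in\lA$
vanishes on it. If it is not universal, then for some pure delay the
error is bounded away from zero over all $m$ and all continuous
readouts.
\end{lem}
\begin{proof}See Appendix~\ref{app:dual}.\end{proof}

\subsection{The critical density}

\begin{defn}
The \emph{mass} of a family $A$ and the \emph{entropy} of a family or
set $A\subset\disc$ are
\[
S(A)=\sum_{a\in A}(1-|a|),\qquad
\kappa(A)=\int_\torus\log\frac{2}{\dist(\zeta,A)}\,d\sigma(\zeta),
\]
with $\kappa(\emptyset)=0$. The \emph{density} of a family $\Xi$ is
\[
D(\Xi)=\inf\Big\{\gamma>0:\ \sup_{A\subset\Xi\text{ finite}}
\big(S(A)-\gamma\kappa(A)\big)<\infty\Big\}\in[0,\infty].
\]
\end{defn}

The entropy is nonnegative and increases with $A$. Hence
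\begin{equation}\label{eq:subadd}
D(\Xi_1)\le D(\Xi_1\cup\Xi_2)\le D(\Xi_1)+D(\Xi_2).
\end{equation}

\begin{thm}\label{thm:suff}
Every pole sequence with $D(\Xi)>1/2$ is universal. Moreover, let $\Xi$
be arbitrary, let $A$ be a nonempty subfamily of $(\xi_0,\dots,\xi_m)$,
and put $R=2+S(A)+\kappa(A)$. For every $F$ with fading memory on $\Ub$
and every $N\in\Zp$,
\begin{equation}\label{eq:rate}
E_m(F)\le\omega_F\Big(\beta\max\big\{w_{N+1},\
CR^{N+2}e^{\kappa(A)/2-S(A)}\big\}\Big).
\end{equation}
\end{thm}
\begin{proof}See Appendix~\ref{app:suff}.\end{proof}

If $A$ has $n$ points, then $\sigma\{\dist(\zeta,A)<x\}\le Cnx$, and so
$\kappa(A)\le\log n+C$. It follows that
\[
D(\Xi)\ge\limsup_{m\to\infty}\frac1{\log m}\sum_{k\le m}(1-|\xi_k|).
\]
Thus \eqref{eq:old} forces $D(\Xi)=\infty$, and Theorem~\ref{thm:suff}
contains \cite[Theorem~1]{BSS}. Our main result is the converse.

\begin{thm}\label{thm:main}
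Let $\Xi$ be a symmetric family.
\begin{enumerate}
\item[(a)] The family $\Xi\setminus\Xi'$ is universal for every
subfamily $\Xi'$ of density zero if and only if $D(\Xi)>1/2$.
\item[(b)] If $D(\Xi)<\infty$, then
\begin{equation}\label{eq:margin}
\min\{D(\Xi'):\ \Xi'\subset\Xi,\ \Xi\setminus\Xi'\text{ is not universal}\}
=\max\{D(\Xi)-\tfrac12,\,0\}.
\end{equation}
The minimum is attained by a symmetric $\Xi'$. If $S(\Xi)=\infty$, this
$\Xi'$ can be chosen with $S(\Xi\setminus\Xi')=\infty$, so that the
GOBFs of the remaining poles are still complete in $\mathcal H_2$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\subsection{Computing the density}

Let $\mathcal I_n$ be the partition of $\torus$ into $2^n$ arcs by the
roots of unity of order $2^n$. We assign $\pm1$ to the upper arcs, and
every other endpoint to the arc on its side nearer to $-1$. The
partitions are then nested, and symmetric away from $\pm1$. The
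\emph{box} over an arc $I$ is
$Q(I)=\{r\zeta:\zeta\in I,\ 1-|I|\le r<1\}$. Put
\[
\delta_j=2^{-j^2},\qquad
\Lambda_j=\log(\delta_j/\delta_{j+1})=(2j+1)\log2 .
\]

\begin{defn}
For $j\ge1$, a family $Z$ is a \emph{$j$-layer of load $M$} if
$1-|a|\le\delta_j$ for all $a\in Z$, and $S(Z\cap Q(I))\le M\delta_j$
for all $I\in\mathcal I_{j^2}$. In particular $S(Z)\le M$. A
\emph{splitting} of $\Xi$ with loads $(M_j)_{j\ge1}$ is a partition into
a family $Z_0$ of finite mass and $j$-layers $Z_j$ of load $M_j$.
\end{defn}

The following lemma is modelled on Roberts' decomposition of measures on
the circle \cite{Rob}, which Ivrii \cite{Iv} extended to the closed
disc. Here it has to reproduce the density exactly.

\begin{lem}\label{lem:layers}
(a) If $\Xi$ has a splitting with loads $M_j$, then
$D(\Xi)\le\limsup_j M_j/\Lambda_j$.

(b) If $\Xi$ is symmetric and $D(\Xi)<\infty$, then equality holds for
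some splitting into symmetric families in which all real poles belong to
$Z_0$.
\end{lem}
\begin{proof}See Appendix~\ref{app:layers}.\end{proof}

The layers explain the number $1/2$. We will construct a function that
vanishes on most of a $j$-layer of load $M_j$ and has size about
$e^{M_j}$. After $j$ layers the product of these functions has size
about $\delta_j^{-D}$. Choosing the omitted poles at random makes the
change in each Taylor coefficient smaller than this by a factor of about
$\delta_j^{1/2}$. The two effects balance at $D=1/2$.

\subsection{Pole regions}

Poles are often confined in advance to a region, such as the real axis
or a sector. The next theorem finds all regions in which the
$\mathcal H_2$ condition is the exact condition for universality.

\begin{thm}\label{thm:region}
A universal symmetric sequence always has $\sum_k(1-|\xi_k|)=\infty$.
Let $\Omega\subset\disc$ be nonempty and invariant under conjugation.
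Then this condition is also sufficient, for all symmetric sequences in
$\Omega$, if and only if
\[
\int_\torus\log\dist(\zeta,\Omega)\,d\sigma(\zeta)>-\infty .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:region}.\end{proof}

Korenblum \cite{K06} solved the analogous problem for Bergman spaces,
and the sufficiency of the integral condition is of that known type. The
new part is necessity, which requires a function in the much smaller
space $\lA$.

\section{Examples}\label{sec:examples}

\emph{Real time constants.} The poles in the neuronal example of
\cite{BSS} have the form $\xi_i=1-t_s/T_i$, with sampling period $t_s$
and time constants $T_i\ge t_s$. Since
$\dist(e^{i\theta},(-1,1))=|\sin\theta|$, Theorem~\ref{thm:region} shows
that an infinite sequence of such poles is universal exactly when
$\sum_i1/T_i=\infty$. The uniqueness theorem behind this case goes back
to Shapiro and Shields \cite{SS}.

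\emph{Lightly damped poles.} For $s>0$, let $\Omega_s$ consist of the
points $re^{i\theta}\in\disc$, $|\theta|\le\pi$, with
$1-r\ge\exp(-|\theta|^{-s})$. Then
\[
\min\{c|\theta|,\exp(-|\theta/2|^{-s})\}\le
\dist(e^{i\theta},\Omega_s)\le\exp(-|\theta|^{-s}).
\]
So completeness in $\mathcal H_2$ implies universality for symmetric
sequences in $\Omega_s$ if $s<1$, and fails to imply it if $s\ge1$.

\emph{Density exactly $1/2$.} Fix $\gamma>0$. For each $j\ge1$ and each
midpoint $\zeta$ of an arc of $\mathcal I_{j^2}$, take the pole
$(1-\delta_j)\zeta$ with multiplicity $\lceil\gamma\Lambda_j\rceil$.
Lemma~\ref{lem:layers}(a) gives $D\le\gamma$. The first $J$ rings have
mass at least $\gamma J^2\log2$ and entropy at most $(J^2+1)\log2$, so
$D=\gamma$. By Theorem~\ref{thm:main} and \eqref{eq:subadd}, there are
non-universal sequences of every density $\gamma\le1/2$. The strict
inequality in Theorem~\ref{thm:suff} is therefore needed.

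\emph{The removal cannot be avoided.} This example uses the folding of
coefficients on regular polygons, as in \cite{ACP}. Let $Z_j$ consist of
the roots of $z^{N_j}=1/4$, where $N_j=2^{j^2+1}$. It is a $j$-layer of
load $3$, so $\Xi=\bigcup_jZ_j$ has density zero. Suppose $f\in\lA$
vanishes on $\Xi$. On $Z_j$ it agrees with the polynomial
$\sum_{n<N_j}z^n\sum_{l\ge0}4^{-l}f_{n+lN_j}$, which must then be zero.
Hence $|f_n|\le\|f\|/3$ for $n<N_j$. Letting $j\to\infty$ gives $f=0$,
so $\Xi$ is universal.

\section{Conclusion}

Up to the removal of poles of density zero, a GOBF--ANN model with
symmetric poles is universal exactly when the pole density exceeds
$1/2$. The excess over $1/2$ is the density that must be removed to
destroy universality. In regions of finite entropy, and only in those,
completeness in $\mathcal H_2$ decides universality for every symmetric
sequence. We have not given a geometric test for each individual
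sequence of density at most $1/2$. The last two examples show that the
density alone cannot provide one.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

In the variable $x=1/z$, the orthonormal functions $G_0,\dots,G_m$ lie
in the $(m+1)$-dimensional space
$\{P(x)/\prod_{i\le m}(1-\xi_ix):\deg P\le m\}$, so they span it.
Another basis consists of the functions $x^l(1-ax)^{-l-1}$, where $l$ is
less than the multiplicity of $a$ in $(\xi_0,\dots,\xi_m)$. Pairing the
Taylor coefficients of such a function with those of $f\in\lA$ gives
$f^{(l)}(a)/l!$.

Let $V_m\subset\ell_1$ be the real span of the real and imaginary parts
of the impulse responses of $G_0,\dots,G_m$. We have shown that a
bounded real sequence annihilates $V_m$ exactly when its power series
vanishes on $(\xi_0,\dots,\xi_m)$. By the Hahn--Banach theorem,
$e_{m,n}$ is the $\ell_1$ distance from the unit impulse at $n$ to
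$V_m$. Let $y^{(n)}\in V_m$ attain this distance.

By causality and time invariance, $(Fv)_k=\tilde F(u)$ is a function of
the reversed past $u=(v_k,\dots,v_0,0,\dots)$, and
\[
|\tilde F(u)-\tilde F(u')|\le\omega_F\big(\sup_nw_n|u_n-u_n'|\big).
\]
Extend $\tilde F$ by continuity, with the same bound, to finitely
supported sequences in $[-\beta,\beta]$. For $n\le N$, let $\hat u_n$ be
$\sum_ly^{(n)}_lu_l$ clipped to $[-\beta,\beta]$, and let $\hat u_n=0$
for $n>N$. Then $|\hat u_n-u_n|\le\beta e_{m,n}$ for $n\le N$. So
$|\tilde F(u)-\tilde F(\hat u)|$ is at most the right side of
\eqref{eq:dual}. Also $\tilde F(\hat u)$ is a fixed continuous function
of $(G^{(m)}v)_k$, which stays in a bounded set. Approximating that
function by an ANN proves \eqref{eq:dual}.

Suppose no nonzero $f\in\lA$ vanishes on $\Xi$. Then $e_{m,n}\to0$ as
$m\to\infty$ for every $n$, since otherwise a coefficientwise convergent
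subsequence of almost extremal functions would produce such an $f$. By
\eqref{eq:dual}, $\Xi$ is universal.

Conversely, let $\Xi$ be symmetric and let $f\ne0$ vanish on it. Then
$\overline{f(\bar z)}$ also vanishes on $\Xi$, so we may take $f$ with
real coefficients and $\|f\|=\beta/2$. Choose $n$ with $f_n\ne0$. For
$k\ge n$ let $v^{(k)}=(f_k,f_{k-1},\dots,f_0,0,\dots)$. The coefficients
of $f$ annihilate $V_m$, so $(G^{(m)}v^{(k)})_k\to0$ as $k\to\infty$. On
the inputs $\pm v^{(k)}$, the output of a continuous readout $\psi$ at
time $k$ therefore tends to $\psi(0)$. The delay by $n$ steps outputs
$\pm f_n$. The error is thus at least $|f_n|$, whatever $m$ and $\psi$
are. \qed

\subsection{Proof of Theorem~\ref{thm:suff}}\label{app:suff}

Write $S=S(A)$ and $\kappa=\kappa(A)$. We show that if $\|f\|\le1$ and
$f$ vanishes on $A$, then
\begin{equation}\label{eq:coef}
|f_n|\le CR^{n+2}e^{\kappa/2-S},\qquad n\in\Zp.
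\end{equation}
Together with \eqref{eq:dual}, this gives \eqref{eq:rate}. It also gives
universality when $D(\Xi)>\gamma>1/2$. Indeed, there are then finite
subfamilies with $S\to\infty$ and $\kappa\le S/\gamma$, so $e_{m,n}\to0$
for each $n$.

Put $\alpha=1/R\le1/2$, $\eta=1/2+2\alpha$ and $s=1+2\alpha\le2$. Let
$B$ be the Blaschke product with zeros $A$. Let $U$ be the outer
function with $|U(\zeta)|=(\dist(\zeta,A)/2)^\eta$ on $\torus$.
Comparing boundary values gives
\begin{equation}\label{eq:U}
|U(z)|\le1,\qquad |U(z)|\le|1-\bar az|^\eta
\qquad(z\in\disc,\ a\in A).
\end{equation}
Let $|x|=\alpha$ and $\lambda=(1+\alpha)/(1-\alpha)$. The Poisson kernel
at $x$ is at most $\lambda$, and the Blaschke factor with zero $a$ has
modulus at most $1-(1-|a|)/\lambda$ at $x$. Since $\alpha S\le1$ and
$\alpha\kappa\le1$,
\begin{equation}\label{eq:BU}
|B(x)/U(x)|\le\exp(\eta\lambda\kappa-S/\lambda)\le Ce^{\kappa/2-S}.
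\end{equation}

Let $\mu$ be normalized area measure on $\disc$. The mean of $|f|^2$
over the circle $|z|^2=t$ is at most $1/(1-t)$. Hence
\begin{equation}\label{eq:farea}
\int|f|\,d\mu\le2,\qquad \int|f|^2(1-|z|^2)^\alpha\,d\mu\le R.
\end{equation}
Put $k_x(z)=1/(1-\bar xz)$. For $H$ analytic on the closed disc,
\[
H(x)=\int_\torus BH\,\overline{Bk_x}\,d\sigma
=\int_\disc BH\,\overline{(zBk_x)'}\,d\mu ,
\]
where the second equality follows by expanding in powers of $z$. By
dilation, the outer equality extends to all analytic $H\in L^1(\mu)$.
We apply it to $H=fU/B$, which is integrable because $|B|$ is bounded
below near $\torus$. Using $|(zBk_x)'|\le4(1+|B'|)$, \eqref{eq:farea}
and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:CS}
\Big|\frac{f(x)U(x)}{B(x)}\Big|\le8+4\sqrt{RJ},\qquad
J=\int|U|^2|B'|^2(1-|z|^2)^{-\alpha}\,d\mu .
\end{equation}

The Schwarz--Pick inequality $|B'|\le(1-|z|^2)^{-1}$ gives
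\[
J\le\int\big(|U|^{2/s}|B'|\big)^s(1-|z|^2)^{\alpha-1}\,d\mu .
\]
We have $|B'|\le2\sum_{a\in A}(1-|a|)|1-\bar az|^{-2}$ and
$2\eta/s-2=-1/s$. So \eqref{eq:U} yields
\[
|U|^{2/s}|B'|\le2\sum_{a\in A}(1-|a|)\,|1-\bar az|^{-1/s}.
\]
For each $a$,
\[
\int\frac{(1-|z|^2)^{\alpha-1}}{|1-\bar az|}\,d\mu
\le C\int_0^1(1-t)^{\alpha-1}\Big(1+\log\frac1{1-t}\Big)dt\le CR^2 .
\]
Minkowski's inequality now gives $J\le C(2S)^sR^2\le CR^3$, because
$R^{2/R}$ is bounded. By \eqref{eq:BU} and \eqref{eq:CS},
$|f(x)|\le CR^2e^{\kappa/2-S}$ on $|x|=1/R$. Cauchy's estimate proves
\eqref{eq:coef}. \qed

\subsection{Proof of Lemma~\ref{lem:layers}}\label{app:layers}

For $A\subset\disc$, let $t_n(A)$ be the total length of the arcs
$I\in\mathcal I_n$ whose boxes meet $A$. It is nonincreasing in $n$. Put
$\tau_j(A)=t_{j^2}(A)$. We claim that, for finite $A$,
\begin{equation}\label{eq:entropy}
\sum_{j\ge1}\Lambda_{j-1}\tau_j(A)-C\le\kappa(A)
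\le\sum_{j\ge1}\Lambda_j\tau_j(A)+C.
\end{equation}
We may assume $A\ne\emptyset$. The maximal dyadic arcs $I$ whose boxes
miss $A$ form a finite partition of $\torus$. Counting the dyadic arcs
that strictly contain each of them gives
\[
\log2\sum_{n\ge0}t_n(A)=\sum_I|I|\log(1/|I|).
\]
On such an arc,
$c\dist(\zeta,\partial I)\le\dist(\zeta,A)\le C|I|$. The first
inequality holds because $Q(I)$ misses $A$, and the second because the
box of the parent arc meets $A$. Integration gives
$|\kappa(A)-\log2\sum_nt_n(A)|\le C$. Grouping the indices $n$ between
consecutive squares proves \eqref{eq:entropy}.

\emph{Part (a).} For finite $A\subset\Xi$ we have
$S(A)\le S(Z_0)+\sum_jM_j\tau_j(A)$. If
$\gamma>\limsup_jM_j/\Lambda_j$, then $M_j\le\gamma\Lambda_{j-1}$ for
all large $j$. Since $\tau_j\le1$, \eqref{eq:entropy} shows that
$S(A)-\gamma\kappa(A)$ is bounded above.

\emph{Part (b).} Write $D=D(\Xi)$. The real poles have finite mass,
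because $D<\infty$ and $\kappa((-1,1))<\infty$. We put them in $Z_0$ and
consider only the other poles. For a positive sequence $M=(M_j)$ define
\[
\Phi(M)=\sup_{A\text{ finite}}
\Big(S(A)-\sum_{j\ge1}M_j\tau_j(A)\Big).
\]
By \eqref{eq:entropy}, $\Phi(\gamma\Lambda)<\infty$ for every
$\gamma>D$.

\emph{Step 1: if $\Phi(M)<\infty$, there is a symmetric splitting with
loads $M_j+1$.} First take a finite symmetric subfamily. Process the
indices $j\ge1$ in decreasing order, starting from the largest one for
which a box contains a pole. For each $I\in\mathcal I_{j^2}$, assign the
still unassigned poles of $Q(I)$ to $I$, one at a time. Stop when none
are left or their mass reaches $M_j\delta_j$, and call $I$ \emph{full}
if that mass is reached. Make conjugate choices in conjugate boxes. The
poles assigned at stage $j$ form a $j$-layer of load $M_j+1$. Let $Y$ be
the family of poles that are never assigned.

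Let $\mathcal T$ be the set of full arcs all of whose ancestors in the
partitions $\mathcal I_{j^2}$, $j\ge1$, are full. Let $\theta_j$ be the
total length of the arcs in $\mathcal T\cap\mathcal I_{j^2}$. Let $A$
consist of $Y$ and the poles assigned to arcs of $\mathcal T$.

If $a\in A\cap Q(I)$ with $I\in\mathcal I_{j^2}$, then $I$ is full.
Indeed, either $a$ was left unassigned when $I$ was processed, or $I$
contains the arc of $\mathcal T$ to which $a$ was assigned. The same
applies to the ancestors of $I$, so $I\in\mathcal T$. Thus
$\tau_j(A)\le\theta_j$, and
\[
S(Y)+\sum_jM_j\theta_j\le S(A)\le\Phi(M)+\sum_jM_j\theta_j .
\]
Hence $S(Y)\le\Phi(M)$.

Now exhaust the poles by finite symmetric subfamilies. Each pole can
belong only to $Y$ or to one of finitely many layers. Along a diagonal
subsequence, the choice for every pole is eventually constant. The mass
bounds pass to the limit, and we add the limiting $Y$ to $Z_0$.

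\emph{Step 2: passing from one sequence of loads to another.} Suppose
that $\Phi(M)<\infty$ and that $Z_0,Z_1,\dots$ is a splitting with loads
$M'$. Fix $k\ge2$. For any $J$, the family $Z_0\cup\dots\cup Z_J$ has
finite mass. So there is $J'>J$ such that its poles with
$1-|a|\le\delta_{J'}$ have mass at most $2^{-k}$. Divide a finite family
$A$ into these poles, the other poles of $Z_0\cup\dots\cup Z_J$, and the
rest. The second part has $\tau_j=0$ for $j\ge J'$. Therefore
\[
S(A)\le2^{-k}+\Phi(M)+\sum_{j<J'}M_j\tau_j(A)+\sum_{j>J}M'_j\tau_j(A).
\]
Starting from any $J_0$, choose $J_0<J_1<\dots<J_k$ so that this holds
for each pair $(J,J')=(J_{i-1},J_i)$, and average the $k$ inequalities.
A given $j$ occurs in both sums for at most one $i$. We obtain a
sequence $M''$ with $\Phi(M'')\le\Phi(M)+2^{-k}$ and
\[
M''_j=M_j\ \ (j\le J_0),\qquad M''_j=M'_j\ \ (j\ge J_k),\qquad
M''_j\le(1+1/k)\max\{M_j,M'_j\}\ \ (j\ge1).
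\]

\emph{Step 3.} Start with $M_j=(D+1)\Lambda_j+1$. Apply Step~2
successively for $k=2,3,\dots$, with $M'_j=(D+1/k)\Lambda_j+1$ and with
$J_0$ beyond all indices used earlier. Step~1 supplies the required
splittings. The sequences stabilize termwise to a sequence $M^*$ with
$\limsup_jM^*_j/\Lambda_j\le D$. Each finite $A$ involves only finitely
many $j$, and $\sum_k2^{-k}<\infty$, so $\Phi(M^*)<\infty$. Step~1
applied to $M^*$, together with part (a), finishes the proof. \qed

\subsection{Vanishing on most of one layer}

The construction below combines the classical separation of
singularities by Cauchy integrals with a random choice of the omitted
poles.

\begin{lem}\label{lem:one}
There are absolute constants $j_0$ and $C$ with the following property.
Let $j\ge j_0$, let $Z$ be a symmetric $j$-layer of load $M\le j$ without
real points, and let $b\in H^\infty$. Then there are $h\in H^\infty$ and
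a symmetric subfamily $Z'\subset Z$ such that
\begin{enumerate}
\item[(i)] $h$ vanishes on $Z\setminus Z'$;
\item[(ii)] $Z'$ is a $(j-1)$-layer of load $C$, and $S(Z')\le S(Z)/2$;
\item[(iii)] $\|h\|_{H^\infty}\le Cj^4e^M$;
\item[(iv)] $\|h-1\|\le\varepsilon$ and
$\|b(h-1)\|\le\varepsilon\|b\|_{H^\infty}$, where
$\varepsilon=Cj^6e^M\delta_j^{1/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\delta=\delta_j$ and take $j$ large throughout.

\emph{Clusters.} Let $N$ be the largest multiple of $j$ not exceeding
$1/(j^2\delta)$, and put $\rho=\sin(\pi/N)$. Then
\[
\frac1{2j^2\delta}\le N\le\frac1{j^2\delta},\qquad
2j^2\delta\le\frac2N\le\rho\le\frac\pi N .
\]
Take equally spaced points $c_1,\dots,c_N$ in order on $\torus$;
neighbours are at distance $2\rho$. The $\nu$th \emph{cluster} consists
of the poles $a\in Z$ for which the angle between $a$ and $c_\nu$ is at
most $(1-4/j)\pi/N$. Such poles satisfy
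\[
|a-c_\nu|\le\delta+(1-4/j)\pi/N\le(1-3/j)\rho .
\]
The directions not covered form $N$ gaps, each of length $4/(jN)$. By
averaging over rotations of the points $c_\nu$, we may assume that the
poles in the gaps have mass at most $4S(Z)/j$.

Let $B$ be the Blaschke product of the poles in all the clusters. The
product for $1/B$ converges locally uniformly in $\mathbb C$ off the
closure of these poles, and has modulus at most $1$ there when
$|z|\ge1$. Consider the two circles with centre $c_\nu$ and radii
$(1-2/j)\rho$ and $(1-1/j)\rho$. The closed annulus between them is at
distance at least $\rho/j\ge2j\delta$ from every zero of $B$. We claim
that
\begin{equation}\label{eq:invB}
|1/B|\le Ce^M\quad\text{on these circles.}
\end{equation}
Let $z\in\disc$ lie on one of them. If $a\in Q(I)$ is a zero of $B$,
with $I\in\mathcal I_{j^2}$, and $\zeta\in I$, then
$|\zeta-a|\le8\delta\le(4/j)|z-a|$. Hence
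\begin{align*}
\log\frac1{|B(z)|}
&=\frac12\sum_a\log\Big(1+\frac{(1-|a|^2)(1-|z|^2)}{|z-a|^2}\Big)
\le\sum_a(1-|a|)\frac{1-|z|^2}{|z-a|^2}\\
&\le\Big(1+\frac4j\Big)^2M\sum_{I\in\mathcal I_{j^2}}
\int_I\frac{1-|z|^2}{|z-\zeta|^2}\,d\sigma(\zeta)
=\Big(1+\frac4j\Big)^2M\le M+24 .
\end{align*}
This proves \eqref{eq:invB}.

\emph{Separating the clusters.} Let $\Gamma$ be either circle about
$c_\nu$, positively oriented. For $z\in\disc\setminus\Gamma$ put
\begin{equation}\label{eq:phi}
\phi_\nu(z)=\mathbf 1_{\{z\text{ inside }\Gamma\}}
+\frac{B(z)}{2\pi i}\int_\Gamma\frac{dx}{B(x)(z-x)} .
\end{equation}
By Cauchy's formula for $1/B$ on the annulus, the two choices of
$\Gamma$ agree wherever both are defined. So $\phi_\nu$ is analytic on
all of $\disc$. By \eqref{eq:phi}, $\phi_\nu-1$ vanishes on the $\nu$th
cluster and $\phi_\nu$ vanishes on the other clusters, with
multiplicities.

Every $z$ is at distance at least $c(\rho+|z-c_\nu|)/j$ from one of the
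two circles. Using that circle and \eqref{eq:invB}, we get
\begin{equation}\label{eq:phibound}
|\phi_\nu(z)|\le Cje^M\chi_\nu(z),\qquad
\chi_\nu(z)=\frac{\rho}{\rho+|z-c_\nu|}.
\end{equation}
Since $\log N\le j^2$,
\begin{equation}\label{eq:chi}
\sum_\nu\chi_\nu\le Cj^2\ \text{ on }\disc,\qquad
\int_\torus\chi_\nu\,d\sigma\le Cj^2\rho .
\end{equation}

\emph{Random selection.} Divide the indices into $N/j$ groups of $j$
consecutive indices. Select one index from each group, uniformly and
independently. Put $X_\nu=j-1$ if $\nu$ is selected and $X_\nu=-1$
otherwise, so that $\mathbb EX_\nu=0$. Define
\[
h=1+\sum_\nu X_\nu\phi_\nu .
\]
Then $h$ vanishes on every cluster that is not selected. By
\eqref{eq:phibound} and \eqref{eq:chi}, it satisfies (iii) for every
selection.

Let $Z''$ consist of the poles in the gaps and in the selected clusters.
An arc of length $x\ge\delta$ meets at most $3x/\delta$ arcs of
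$\mathcal I_{j^2}$. The poles of $Z$ with directions in it therefore
have mass at most $3Mx$. So a gap carries mass at most $12M/(jN)$, and a
cluster at most $3M/N$. Since $\delta_{j-1}=2^{2j-1}\delta\ge j/N$, an
arc of length $\delta_{j-1}$ meets at most $CN\delta_{j-1}$ gaps and the
directions of at most $CN\delta_{j-1}/j$ selected clusters. Thus, for
every selection, $Z''$ is a $(j-1)$-layer of load $CM/j\le C$. The
expected mass of the selected clusters is at most $S(Z)/j$. So
\begin{equation}\label{eq:lost}
S(Z'')\le8S(Z)/j
\end{equation}
with probability at least $3/4$.

\emph{Taylor coefficients.} Put $p=j^2$ and $q=p/(p-1)$, so that
$\delta^{-1/p}=2$. Since $\chi_\nu\le1$ and $\rho\ge\delta$,
\eqref{eq:chi} gives
\[
\|\chi_\nu\|_{L^q(\sigma)}\le(Cj^2\rho)^{1-1/p}\le Cj^2\rho .
\]
Write $b(h-1)=\sum_rW_r$, where $W_r$ is the sum of $X_\nu b\phi_\nu$
over the $r$th group. The $W_r$ are independent and have mean zero. In
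each group $\sum|X_\nu|\le2j$. By the Hausdorff--Young inequality, the
Taylor coefficients $W_{r,n}$ satisfy, for every selection,
\[
\Big(\sum_n|W_{r,n}|^p\Big)^{1/p}\le\|W_r\|_{L^q(\sigma)}
\le\Theta:=Cj^4e^M\rho\,\|b\|_{H^\infty}.
\]
The Marcinkiewicz--Zygmund inequality states that
$\mathbb E|\sum_r Y_r|^p\le(C\sqrt p)^p\,\mathbb E(\sum_r|Y_r|^2)^{p/2}$
for independent centred variables $Y_r$ and $p\ge2$. Apply it to each
coefficient, and then use Minkowski's inequality in $\ell_{p/2}$:
\[
\mathbb E\sum_n\Big|\sum_rW_{r,n}\Big|^p
\le(C\sqrt p)^p\,\mathbb E\sum_n\Big(\sum_r|W_{r,n}|^2\Big)^{p/2}
\le\big(C\sqrt{pN}\,\Theta\big)^p .
\]
Since $\sqrt N\rho\le Cj\delta^{1/2}$, it follows that
\[
\mathbb E\|b(h-1)\|\le Cj^6e^M\delta^{1/2}\|b\|_{H^\infty}.
\]
The same holds with $b$ replaced by $1$. By Markov's inequality, after
multiplying $C$ by $4$, each inequality in (iv) fails with probability
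at most $1/4$. Hence some selection satisfies both (iv) and
\eqref{eq:lost}.

Fix this selection, and let $Z'$ consist of the poles $a\in Z$ with $a$
or $\bar a$ in $Z''$. This at most doubles the mass and the load. So (i)
and (ii) hold once $j\ge32$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $\Xi\setminus\Xi'$ is not universal, then Theorem~\ref{thm:suff} and
\eqref{eq:subadd} give $D(\Xi)\le D(\Xi')+1/2$. This proves sufficiency
in (a) and the lower bound in \eqref{eq:margin}. Necessity in (a)
follows from (b). It remains to construct $\Xi'$ when $D(\Xi)<\infty$.

Take the splitting $Z_0,Z_1,\dots$ of Lemma~\ref{lem:layers}(b), with
loads $M_j$. With $C$ as in Lemma~\ref{lem:one}, put
\[
K_j=\tfrac12\Lambda_j-\sqrt j,\qquad
\varepsilon_j=Cj^6e^{K_j}\delta_j^{1/2}.
\]
Then $\sum_j\varepsilon_j<\infty$. Fix $j_1\ge j_0$ such that
$j/2+1\le K_j\le j$ and $\varepsilon_j\le1/2$ for all $j\ge j_1$.

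We first trim the layers. For $j\ge j_1$ and $I\in\mathcal I_{j^2}$,
take poles of $Z_j\cap Q(I)$ one at a time until their mass reaches
$(K_j-1)\delta_j$, and take all of them if this never happens. Make
conjugate choices in conjugate boxes. The poles taken form a symmetric
$j$-layer $Y_j$ of load $K_j$. The rest, $Z_j\setminus Y_j$, has load
$\max\{M_j-K_j+1,0\}$. Since $M_j=O(j)$, there is a constant $c_\Xi>0$
with $S(Y_j)\ge c_\Xi S(Z_j)$ for all $j\ge j_1$.

The family $Z_0\cup\dots\cup Z_{j_1-1}$ has finite mass; let $b_{j_1-1}$
be its Blaschke product. For $j=j_1,j_1+1,\dots$, apply
Lemma~\ref{lem:one} to $Y_j$ and $b_{j-1}$. Call the resulting function
$h_j$ and the resulting subfamily $Y'_j$, and put $b_j=b_{j-1}h_j$. We
have
\[
\sum_{i=j_1}^jK_i\le\tfrac12(j+1)^2\log2-\tfrac23j^{3/2}+O(1).
\]
So (iii) and (iv) give
\[
\|b_j-b_{j-1}\|
\le\delta_j^{1/2}\exp\Big(\sum_{i=j_1}^jK_i+O(j\log j)\Big)
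\le\exp\Big(-\tfrac23j^{3/2}+O(j\log j)\Big).
\]
This is summable, so $b_j$ converges in $\lA$ to a function $f$.

The limit is not zero. Let $\lambda z^n$ be the first nonzero term of
$b_{j_1-1}$. Then $f_n=\lambda\prod_{j\ge j_1}h_j(0)$. The product is
nonzero because $|h_j(0)-1|\le\varepsilon_j\le1/2$ and
$\sum_j\varepsilon_j<\infty$.

Now put
\[
\Xi'=\bigcup_{j\ge j_1}(Z_j\setminus Y_j)\ \cup\ \bigcup_{j\ge j_1}Y'_j .
\]
This family is symmetric. On any finite subfamily of $\Xi\setminus\Xi'$,
the functions $b_j$ vanish for all large $j$, and hence so does $f$. By
Lemma~\ref{lem:dual}, $\Xi\setminus\Xi'$ is not universal.

By Lemma~\ref{lem:layers}(a), the first union has density at most
$\max\{D(\Xi)-1/2,0\}$. The second has density zero, because its layers
have bounded loads. With \eqref{eq:subadd}, this proves
\eqref{eq:margin}. Finally, $S(Y_j\setminus Y_j')\ge c_\Xi S(Z_j)/2$ for
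$j\ge j_1$. So $S(\Xi)=\infty$ implies $S(\Xi\setminus\Xi')=\infty$.
\qed

\subsection{Proof of Theorem~\ref{thm:region}}\label{app:region}

If $\Xi$ is symmetric and $S(\Xi)<\infty$, then its Blaschke product
lies in $\lA$. By Lemma~\ref{lem:dual}, $\Xi$ is not universal.

The integral condition says that $\kappa(\Omega)<\infty$. If it holds,
then $\kappa(A)\le\kappa(\Omega)$ for every family $A$ in $\Omega$. A
sequence in $\Omega$ of infinite mass then has infinite density, and is
universal by Theorem~\ref{thm:suff}.

Suppose instead that $\kappa(\Omega)=\infty$. Let finite sets $A_k$
increase to a dense subset of $\Omega$. By monotone convergence,
$\kappa(A_k)\to\infty$. So \eqref{eq:entropy} gives
$\sum_j\Lambda_j\tau_j(\Omega)=\infty$.

For each $j\ge1$ and each $I\in\mathcal I_{j^2}$ whose box meets
$\Omega$, choose a point of $\Omega\cap Q(I)$. Repeat it until its mass
first reaches $\Lambda_j\delta_j$. The points chosen for a given $j$
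form a $j$-layer of load $\Lambda_j+1$ and of mass at least
$\Lambda_j\tau_j(\Omega)$. The union of these layers has infinite mass
and, by Lemma~\ref{lem:layers}(a), density at most $1$. Adjoin the
conjugate of every point. This gives a symmetric family in $\Omega$ of
infinite mass and density at most $2$. By Theorem~\ref{thm:main}(b), it
has a symmetric subfamily of infinite mass that is not universal. \qed

\begin{thebibliography}{99}

\bibitem{ACP} E.~Abakumov, I.~Chalendar and A.~Poltoratski. Zero sets in
spaces of analytic functions with $p$-summable Taylor coefficients.
arXiv:2611.02159, 2026.

\bibitem{AN} H.~Ak\c{c}ay and B.~Ninness. Rational basis functions for
robust identification from frequency and time-domain measurements.
\emph{Automatica}, 34, 1998.

\bibitem{BC} S.~Boyd and L.~O. Chua. Fading memory and the problem of
approximating nonlinear operators with Volterra series. \emph{IEEE
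Trans. Circuits Syst.}, 32, 1985.

\bibitem{BSS} T.~B. Burghi, M.~Schoukens and R.~Sepulchre. System
identification of biophysical neuronal models. \emph{59th IEEE
Conference on Decision and Control}, 2020. arXiv:2012.07691.

\bibitem{CMR} R.~Cheng, J.~Mashreghi and W.~T. Ross. Inner functions and
zero sets for $\ell^p_A$. arXiv:1802.04646, 2018.

\bibitem{GO} L.~Grigoryeva and J.-P. Ortega. Universal discrete-time
reservoir computers with stochastic inputs and linear readouts using
non-homogeneous state-affine systems. \emph{J. Mach. Learn. Res.}, 19,
2018.

\bibitem{HKZ} H.~Hedenmalm, B.~Korenblum and K.~Zhu. \emph{Theory of
Bergman Spaces}. Springer, 2000.

\bibitem{HSW} K.~Hornik, M.~Stinchcombe and H.~White. Multilayer
feedforward networks are universal approximators. \emph{Neural
Networks}, 2, 1989.

\bibitem{Iv} O.~Ivrii. Stable convergence of inner functions.
arXiv:1802.05772, 2018.

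\bibitem{K75} B.~Korenblum. An extension of the Nevanlinna theory.
\emph{Acta Math.}, 135, 1975.

\bibitem{K06} B.~Korenblum. Blaschke sets for Bergman spaces. In
\emph{Bergman Spaces and Related Topics in Complex Analysis}, Contemp.
Math. 404. Amer. Math. Soc., 2006.

\bibitem{NG} B.~Ninness and F.~Gustafsson. A unifying construction of
orthonormal bases for system identification. \emph{IEEE Trans. Automat.
Control}, 42, 1997.

\bibitem{Rob} J.~W. Roberts. Cyclic inner functions in the Bergman
spaces and weak outer functions in $H^p$, $0<p<1$. \emph{Illinois J.
Math.}, 29, 1985.

\bibitem{Seip} K.~Seip. On Korenblum's density condition for the zero
sequences of $A^{-\alpha}$. \emph{J. Anal. Math.}, 67, 1995.

\bibitem{SS} H.~S. Shapiro and A.~L. Shields. On the zeros of functions
with finite Dirichlet integral and some related function spaces.
\emph{Math. Z.}, 80, 1962.

\bibitem{WS} D.~Wu and R.~Sepulchre. A scale-space theory of memory.
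arXiv:2611.12316, 2026.

\end{thebibliography}

\end{document}
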